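\documentclass[a4paper,reqno]{amsart}
\usepackage[T1]{fontenc}
\usepackage{lmodern,fullpage,amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\Real}{Re}
\DeclareMathOperator{\diag}{diag}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\NN}{\mathcal{N}}
\newcommand{\BB}{\mathcal{B}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\XX}{\mathcal{X}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\Lt}{\mathrm{L}^2}
\newcommand{\Lb}{\mathrm{L}_{\mathrm{b}}}
\newcommand{\sH}{\mathrm{H}}
\newcommand{\na}{^{\ast_\nu}}
\newcommand{\dt}{\partial_{t,\nu}}
\newcommand{\dtm}{\partial_{t,-\nu}}
\newcommand{\eps}{\varepsilon}
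\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{openproblem}[theorem]{Open Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\title[Pointwise Duality for Evolutionary Equations]{Pointwise Duality and Null Controllability for Evolutionary Equations with Memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We prove the duality of null-controllability and observability for evolutionary equations $(\partial_t\MM+\NN+A)U=\BB G$, both for a target at a single time and for control to rest. Here $A$ is m-accretive, $\BB$ is bounded, and $\MM,\NN$ are bounded, causal and strictly passive coefficients such that $\MM$ has a bounded commutator with $\partial_t$. This covers all material laws in Picard's theorem as well as non-autonomous ones. The key is an energy inequality which makes $\MM U$ continuous in time without loss of spatial regularity. The case without memory solves an open problem of Buchinger and Seifert. We also show that their $\Lt$-notion of null-controllability holds if and only if the control operator is onto. Finally, for autonomous systems of heat, wave or Maxwell type whose material law is given by two scalar symbols on an uncontrolled open set, control to rest is impossible unless the product of the symbols is a polynomial of degree at most two.
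\end{abstract}
\maketitle

\section{Introduction}

Picard observed in \cite{Picard} that a large part of linear mathematical physics can be written as
\[
(\dt M(\dt)+A)U=F
\]
in an exponentially weighted space $\Lt_\nu(\R,\HH)$. The skew-selfadjoint operator $A$ in the Hilbert space $\HH$ contains the spatial derivatives. The material law $M$ may be degenerate, and it may contain delays, convolutions or fractional integrals. One positivity condition yields well-posedness in all these cases; see \cite{STW}. The theory was extended in \cite{PTWW,Waurick} to non-autonomous operators $\dt\MM+\NN+A$. The price for this generality is that solutions are merely square integrable in time.

Buchinger and Seifert \cite{BS} began the study of null-controllability in the autonomous framework. They computed the $\nu$-adjoint system and proposed two notions. The first asks that the response to any right-hand side can be made to vanish after a time $T$, and they characterized it by an observability estimate \cite[Theorem~4.5]{BS}. The second is restricted to laws without memory, $M(z)=M_0+z^{-1}M_1$, and to initial values in $\dom(A)$. It asks for $M_0U(T)=0$ in the extrapolation space $\sH^{-1}(A)$. Finding the corresponding observability inequality was left open \cite[Open Problem~4.10]{BS}.

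Our first aim is to solve this problem, and to do so without either restriction. We work with m-accretive $A$ and with the strictly passive coefficients of \cite{Waurick}; see Definition~\ref{def:passive}. The obstacle named in \cite{BS} is the evaluation at a point in time. We remove it with the inequality
\begin{equation}\label{eq:intro}
\e^{-2\nu a}\norm{(\MM u)(a)}_\HH^2\leq\frac{\norm{2\nu\MM+\NN}^2}{2\nu c}\,
\Real\int_{-\infty}^a\ip{u}{(\dt\MM+\NN)u}_\HH\,\e^{-2\nu t}\dd t,
\end{equation}
where $c$ is the positivity constant. It shows that $\MM U$ is continuous with values in $\HH$ itself, and that every history of finite energy is an admissible initial datum. From this we obtain a Green formula and our main result, Theorem~\ref{thm:main}: for bounded control operators, each of the targets $(\MM U)(T)=0$ and $U|_{(T,\infty)}=0$ is dual to an observability inequality, whose best constant is the control cost. In the setting of the open problem the inequality reads
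\[
\norm{(M_0V)(0)}_{\sH^{-1}(A)}\leq K\norm{B^*V}_{\Lt((0,T),\HH_0)},
\]
where $V$ solves the $\nu$-adjoint system with a final value at $T$.

As usual, the last step of the duality argument is Douglas' lemma \cite{Douglas,DR}. Duality results for Cauchy problems with an additional convolution term are given in \cite{CZZ}. Histories for autonomous evolutionary equations were studied by Trostorff \cite{TroHabil,TroSG}, who uses a space of admissible histories depending on $M$ and $A$ and obtains semigroups under further assumptions. Our space of histories does not depend on $A$. Its norm is modeled on the required supply of Willems \cite{Willems} and on the energy spaces of viscoelasticity \cite{Dafermos}. For coercive forms and scalar kernels of fractional type, continuity of $\MM U$ is due to Zacher \cite{Zacher}. We are not aware of \eqref{eq:intro} for general material laws.

Our second aim is to find out when solutions can be brought to rest at all. We show that the first notion of \cite{BS} holds exactly when the control operator is onto, whatever $M$, $A$ and $T$ are. This is why we let the data act only before the control starts. Even then, memory is a severe obstruction. Lack of controllability to rest is known for large classes of kernels in one dimension \cite{IP}, for the planar Gurtin--Pipkin equation if the Laplace transform of the kernel has a non-zero root \cite{RS}, and for time-fractional equations \cite{LZ}; see also the survey \cite{Pandolfi}. Theorem~\ref{thm:rigid} treats every law admitted by Picard's theorem for which $zM(z)=\diag(n_1(z)a_1,n_2(z)a_2)$ on some uncontrolled open set, with scalar symbols $n_j$ and measurable, uniformly positive definite coefficients $a_j$. For systems of heat, wave or Maxwell type, control to rest then forces $n_1n_2$ to be a polynomial of degree at most two. No assumption on the regularity, the zeros or the analytic continuation of the kernels is needed.

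Section~\ref{sec:prelim} collects the prerequisites. Section~\ref{sec:time} treats the $\nu$-adjoint system, point evaluations, histories and the Green formula. Section~\ref{sec:control} contains the results on null-controllability.

\section{Preliminaries}\label{sec:prelim}

All Hilbert spaces are complex, inner products are linear in the second argument, and domains of closed operators carry the graph norm. We fix a Hilbert space $\HH$ and $\nu>0$.

\subsection{Evolutionary Equations}

For $\mu\in\R$, the space $\Lt_\mu=\Lt_\mu(\R,\HH)$ has the inner product $\ip fg_\mu=\int_\R\ip{f(t)}{g(t)}\e^{-2\mu t}\dd t$. For an interval $I$, we regard $\Lt_\mu(I,\HH)$ as the subspace of functions vanishing outside $I$. The weak derivative $\partial_{t,\mu}$ has the domain $\sH^1_\mu$. Each $u\in\sH^1_\mu$ is continuous, and $\e^{-\mu t}u(t)\to0$ as $t\to\pm\infty$. Operators in $\HH$ act on $\Lt_\mu$ pointwise.

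From \cite[Section~3]{BS} we take the $\nu$-product
\[
[f,g]\coloneqq\int_\R\ip{f(t)}{g(t)}\dd t=\ip f{\e^{2\nu\cdot}g}_\nu\qquad(f\in\Lt_\nu,\ g\in\Lt_{-\nu}),
\]
which identifies $\Lt_{-\nu}$ isometrically with the dual of $\Lt_\nu$. The adjoint of an operator $Z$ with respect to this pairing is denoted by $Z\na$. One has $\dt\na=-\dtm$, and $A\na=A^*$ for closed, densely defined $A$ in $\HH$.

Let $r_{\leq a}$ and $r_{\geq a}$ be the multiplications by $\1_{(-\infty,a]}$ and $\1_{[a,\infty)}$. A bounded operator $Z$ is \emph{causal} if $r_{\leq a}Zr_{\geq a}=0$ for all $a$, and \emph{amnesic} if $r_{\geq a}Zr_{\leq a}=0$ for all $a$. Thus $Z$ is causal if and only if $Z\na$ is amnesic. The operators $R_\eps\coloneqq(1+\eps\dt)^{-1}$, $\eps>0$, are causal contractions and converge strongly to $1$ as $\eps\to0$.

The following conditions are those of \cite[Theorem~2.7]{Waurick}.

\begin{definition}\label{def:passive}
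A pair of causal operators $\MM,\NN\in\Lb(\Lt_\nu)$ is \emph{strictly passive} with constant $c>0$ if the following holds.
\begin{enumerate}[label=(P\arabic*)]
\item There is $\MM'\in\Lb(\Lt_\nu)$ such that $\MM u\in\sH^1_\nu$ and $\dt\MM u=\MM\dt u+\MM'u$ for all $u\in\sH^1_\nu$.
\item For all $u\in\sH^1_\nu$ and $a\in\R$,
\[
E_a(u)\coloneqq\Real\ip{r_{\leq a}u}{Lu}_\nu\geq c\norm{r_{\leq a}u}_\nu^2.
\]
\end{enumerate}
Here $L\coloneqq\dt\MM+\NN$ with $\dom(L)\coloneqq\{u\in\Lt_\nu\mid\MM u\in\sH^1_\nu\}$.
\end{definition}

The operator $\MM'$ is causal, since $\sH^1_\nu\cap\Lt_\nu([a,\infty),\HH)$ is dense in $\Lt_\nu([a,\infty),\HH)$. The next lemma is the standard link between (P2) and causality.

\begin{lemma}\label{lem:causal}
Let $Z$ be m-accretive in $\Lt_\nu$. Then $\Real\ip{r_{\leq a}u}{Zu}_\nu\geq0$ for all $u\in\dom(Z)$ and $a\in\R$ if and only if $(1+\eps Z)^{-1}$ is causal for all $\eps>0$.
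\end{lemma}

\begin{proof}
The inequality gives $\norm{r_{\leq a}u}_\nu\leq\norm{r_{\leq a}(1+\eps Z)u}_\nu$, hence causality. Conversely, the operators $Z_\eps\coloneqq\eps^{-1}(1-(1+\eps Z)^{-1})$ are bounded, accretive and causal. Therefore $\Real\ip{r_{\leq a}u}{Z_\eps u}_\nu=\Real\ip{r_{\leq a}u}{Z_\eps r_{\leq a}u}_\nu\geq0$, and $Z_\eps u\to Zu$ for $u\in\dom(Z)$.
\end{proof}

\begin{example}\label{ex:laws}\leavevmode
\begin{enumerate}[label=(\alph*)]
\item \emph{Picard's material laws.} Let $M$ be $\Lb(\HH)$-valued and holomorphic near the half plane $\Real z\geq\nu$. Assume that on this half plane $M$ is bounded and $\Real zM(z)\geq c$. Define $M(\dt)$ by the Fourier--Laplace transformation, as in \cite{STW}. Then $(M(\dt),0)$ is strictly passive with $\MM'=0$. Indeed, $(1+\eps(L-c))^{-1}$ has the holomorphic, contractive symbol $(1+\eps(zM(z)-c))^{-1}$. It is thus causal by the Paley--Wiener theorem, and Lemma~\ref{lem:causal} applies to $L-c$.

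\item \emph{Laws without memory.} Let $M_0,M_1\colon\R\to\Lb(\HH)$ be such that $M_0,\dot M_0,M_1$ are bounded and continuous. Assume $M_0=M_0^*\geq0$ and $\nu M_0+\frac12\dot M_0+\Real M_1\geq c$. The multiplication operators $(M_0,M_1)$ are strictly passive, because
\[
E_a(u)=\tfrac12\e^{-2\nu a}\ip{u(a)}{M_0(a)u(a)}+\ip{r_{\leq a}u}{(\nu M_0+\tfrac12\dot M_0+\Real M_1)u}_\nu.
\]
This includes the case $M(z)=M_0+z^{-1}M_1$ of (a), in which the positivity condition forces $M_0=M_0^*\geq0$.

\item Adding to $\NN$ a causal operator of norm less than $c$ preserves strict passivity.
\end{enumerate}
\end{example}

\subsection{Control Theory}

We use Douglas' lemma with constants \cite[Theorem~1]{Douglas}.

\begin{lemma}\label{lem:Douglas}
Let $\XX,\mathcal G,\mathcal Y$ be Hilbert spaces, $Z_0\in\Lb(\XX,\mathcal Y)$ and $Z_1\in\Lb(\mathcal G,\mathcal Y)$. Then these statements are equivalent:
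\begin{enumerate}[label=\normalfont(\roman*)]
\item $\ran(Z_0)\subseteq\ran(Z_1)$.
\item For some $K\geq0$ we have $\norm{Z_0^*y}\leq K\norm{Z_1^*y}$ for all $y\in\mathcal Y$.
\item $Z_0+Z_1\Gamma=0$ for some $\Gamma\in\Lb(\XX,\mathcal G)$.
\end{enumerate}
The least $K$ in {\normalfont(ii)} equals the least norm of an operator $\Gamma$ in {\normalfont(iii)}.
\end{lemma}

\section{Evolutionary Equations Forwards and Backwards in Time}\label{sec:time}

From now on, $(\MM,\NN)$ is strictly passive with constant $c$, and $A$ is m-accretive in $\HH$. Then $A^*$ is m-accretive as well.

\subsection{The \texorpdfstring{$\nu$}{nu}-Adjoint System}

Set
\begin{align*}
P&\coloneqq\dt\MM+\NN+A&&\text{on }\DD\coloneqq\sH^1_\nu\cap\Lt_\nu(\R,\dom(A)),\\
Q&\coloneqq-\MM\na\dtm+\NN\na+A^*&&\text{on }\DD_*\coloneqq\sH^1_{-\nu}\cap\Lt_{-\nu}(\R,\dom(A^*)).
\end{align*}
The assertions about $S_\nu$ below are due to Waurick \cite{Waurick}. Those about $Q$ extend \cite[Section~3]{BS} to the present class. We include the usual regularization argument, since we need the approximation it provides.

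\begin{theorem}\label{thm:adjoint}\leavevmode
\begin{enumerate}[label=\normalfont(\alph*)]
\item $P$ and $Q$ are closable, and $\overline Q=P\na$. If $u\in\dom(\overline P)$, then $R_\eps u\in\DD$ and $PR_\eps u\to\overline Pu$.
\item $S_\nu\coloneqq\overline P^{-1}\in\Lb(\Lt_\nu)$ is causal with $\norm{S_\nu}\leq1/c$, and $\overline Q^{-1}=S_\nu\na$ is amnesic.
\item $L-c$ is m-accretive, and {\normalfont(P2)} holds for all $u\in\dom(L)$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Both operators are densely defined and $[Pu,v]=[u,Qv]$, so both are closable. Suppose that $u,f\in\Lt_\nu$ satisfy
\begin{equation}\label{eq:weak}
[u,Qv]=[f,v]\qquad(v\in\DD_*).
\end{equation}
Testing with $v=R_\eps\na w$ for $w\in\Lt_{-\nu}(\R,\dom(A^*))$ shows that $R_\eps u\in\DD$ and
\[
AR_\eps u=R_\eps f-\dt R_\eps\MM u-R_\eps\NN u.
\]
By (P1) we have $\MM R_\eps=R_\eps\MM+\eps R_\eps\MM'R_\eps$. Hence
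\[
PR_\eps u=R_\eps f+(1-R_\eps)\MM'R_\eps u+(\NN R_\eps-R_\eps\NN)u\to f.
\]
Thus \eqref{eq:weak} is equivalent to $\overline Pu=f$. Taking adjoints gives $P\na=\overline Q$.

(b) Accretivity of $A$ yields $c\norm{r_{\leq a}u}_\nu^2\leq E_a(u)\leq\norm{r_{\leq a}u}_\nu\norm{r_{\leq a}Pu}_\nu$, so that
\begin{equation}\label{eq:apriori}
c\norm{r_{\leq a}u}_\nu^2\leq E_a(u)\leq c^{-1}\norm{r_{\leq a}Pu}_\nu^2\qquad(u\in\DD,\ a\in\R).
\end{equation}
In particular, $\overline P$ is one-to-one with closed range. For $v\in\DD_*$ and $u\coloneqq\e^{2\nu\cdot}v\in\sH^1_\nu$,
\[
\Real\ip v{Qv}_{-\nu}=\Real\ip{Lu}u_\nu+\Real\ip v{A^*v}_{-\nu}\geq c\norm v_{-\nu}^2.
\]
So $P\na=\overline Q$ is one-to-one and $\overline P$ is onto. Now \eqref{eq:apriori} gives the norm bound and causality, and the rest follows by taking adjoints.

(c) For $A=0$, condition \eqref{eq:weak} means $\MM u\in\sH^1_\nu$ and $Lu=f$. Hence $\sH^1_\nu$ is a core for $L$ by (a), and $L$ is onto by (b).
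\end{proof}

In Example~\ref{ex:laws}(a) with skew-selfadjoint $A$, the operator $S_\nu$ is the solution operator of Picard's theorem.

\subsection{Time-Reversal}

Let $\TT f\coloneqq f(-\cdot)$. In \cite{BS}, time-reversal is used for material laws that are polynomials in $z^{-1}$. It works for all strictly passive pairs.

\begin{lemma}\label{lem:reversal}
The operators $\widetilde\MM\coloneqq\TT\MM\na\TT$ and $\widetilde\NN\coloneqq\TT(\NN+\MM')\na\TT$ form a strictly passive pair with constant $c$, and $\TT Q\TT=\dt\widetilde\MM+\widetilde\NN+A^*$ on $\TT\DD_*$.
\end{lemma}

\begin{proof}
Both operators are causal. For $u\in\sH^1_\nu$ and $v\in\sH^1_{-\nu}$, (P1) gives
\[
[\dt u,\MM\na v]=[u,-\MM\na\dtm v-(\MM')\na v].
\]
Thus $\MM\na v\in\sH^1_{-\nu}$ and
\begin{equation}\label{eq:comm}
-\MM\na\dtm v=-\dtm\MM\na v+(\MM')\na v.
\end{equation}
Since $\TT\dtm\TT=-\dt$, we obtain (P1) for $\widetilde\MM$ and the formula for $\TT Q\TT$. By Theorem~\ref{thm:adjoint}(c) and Lemma~\ref{lem:causal}, the operators $(1+\eps(L-c))^{-1}$ are causal contractions. Hence so are $(1+\eps\TT(L-c)\na\TT)^{-1}$. Applying Lemma~\ref{lem:causal} to $\TT(L-c)\na\TT$ gives (P2).
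\end{proof}

\subsection{Point Evaluations}

We now prove \eqref{eq:intro}. The idea is to continue $u$ beyond the time $a$ by applying a constant load. Causality keeps the past unchanged, and positivity of the total energy then bounds $(\MM u)(a)$. Put
\[
\gamma\coloneqq\frac{\norm{2\nu\MM+\NN}^2}{2\nu c}.
\]

\begin{theorem}\label{thm:trace}
For all $u\in\dom(L)$ and $a\in\R$, we have $\e^{-2\nu a}\norm{(\MM u)(a)}^2\leq\gamma E_a(u)$.
\end{theorem}

\begin{proof}
Let $m\coloneqq(\MM u)(a)$. For $h\in\HH$, set $\eta\coloneqq\1_{[a,\infty)}h$ and
\[
w\coloneqq(1+L)^{-1}\bigl(r_{\leq a}(1+L)u+\eta\bigr).
\]
The operator $(1+L)^{-1}$ is causal by Theorem~\ref{thm:adjoint}(c) and Lemma~\ref{lem:causal}. So on $(-\infty,a)$ we have $w=u$, $Lw=Lu$ and $\MM w=\MM u$. By continuity, $(\MM w)(a)=m$. On $(a,\infty)$ we have $w=h-Lw$, and thus $\Real\ip w{Lw}\leq\Real\ip h{Lw}$ pointwise. Consequently,
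\[
c\norm w_\nu^2\leq\Real\ip w{Lw}_\nu\leq E_a(u)+\Real\ip\eta{Lw}_\nu.
\]
Integration by parts on $(a,\infty)$ gives
\[
\ip\eta{Lw}_\nu=-\e^{-2\nu a}\ip hm+\ip\eta{(2\nu\MM+\NN)w}_\nu.
\]
As $\norm\eta_\nu^2=\e^{-2\nu a}\norm h^2/(2\nu)$, it follows that
\begin{align*}
\e^{-2\nu a}\Real\ip hm&\leq E_a(u)+\norm{2\nu\MM+\NN}\norm\eta_\nu\norm w_\nu-c\norm w_\nu^2\\
&\leq E_a(u)+\tfrac\gamma4\e^{-2\nu a}\norm h^2.
\end{align*}
If $\gamma>0$, choose $h=2m/\gamma$. If $\gamma=0$, the estimate for all $h$ forces $m=0$.
\end{proof}

\begin{remark}
For $\MM=1$, $\NN=0$ and $c=\nu$ we get $\gamma=2$. By the identity in Example~\ref{ex:laws}(b), this value is optimal.
\end{remark}

\begin{corollary}\label{cor:trace}
For $F\in\Lt_\nu$, the function $\MM S_\nu F\colon\R\to\HH$ is continuous, and
\[
\e^{-2\nu t}\norm{(\MM S_\nu F)(t)}^2\leq\gamma c^{-1}\norm{r_{\leq t}F}_\nu^2\qquad(t\in\R).
\]
For $\Phi\in\Lt_{-\nu}$, the function $\MM\na S_\nu\na\Phi\colon\R\to\HH$ is continuous, and
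\[
\e^{2\nu t}\norm{(\MM\na S_\nu\na\Phi)(t)}^2\leq\gamma' c^{-1}\norm{r_{\geq t}\Phi}_{-\nu}^2\qquad(t\in\R),
\]
where $\gamma'$ is the constant $\gamma$ of the pair $(\widetilde\MM,\widetilde\NN)$.
\end{corollary}

\begin{proof}
For $F\in\ran(P)$, combine Theorem~\ref{thm:trace} with \eqref{eq:apriori}. Since $\ran(P)$ is dense, the first claim follows by locally uniform convergence. Lemma~\ref{lem:reversal} gives the second.
\end{proof}

\subsection{Histories}

For $u\in\sH^1_\nu$, let $u_-$ be the restriction to $(-\infty,0]$. By causality, $E_0(u)$ depends only on $u_-$. By (P2), it is a positive definite Hermitian quadratic form in $u_-$.

\begin{definition}
The space $\EE$ of \emph{histories of finite energy} is the completion of $\{u_-\mid u\in\sH^1_\nu\}$ in the norm $\norm{u_-}_\EE\coloneqq E_0(u)^{1/2}$.
\end{definition}

The form $E_0$ is continuous on $\sH^1_\nu$, and $\DD$ is dense in $\sH^1_\nu$, as one sees by applying $(1+\eps A)^{-1}$. So $\{u_-\mid u\in\DD\}$ is dense in the Hilbert space $\EE$.

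\begin{theorem}\label{thm:history}
There is a unique bounded linear map $\EE\times\Lt_\nu([0,\infty),\HH)\to\Lt_\nu$, $(\Psi,F)\mapsto U(\Psi,F)$, with
\begin{equation}\label{eq:history}
U(u_-,F)=S_\nu(r_{\leq0}Pu+F)=u+S_\nu(F-r_{\geq0}Pu)\qquad(u\in\DD).
\end{equation}
Let $U=U(\Psi,F)$. Then $\MM U\colon[0,\infty)\to\HH$ is continuous. For $0\leq s\leq t$ we have
\begin{equation}\label{eq:histest}
\e^{-2\nu t}\norm{(\MM U)(t)}^2\leq\gamma\bigl(2\norm\Psi_\EE^2+c^{-1}\norm F_\nu^2\bigr),
\end{equation}
as well as $\int_s^tU\in\dom(A)$ and
\begin{equation}\label{eq:mild}
(\MM U)(t)-(\MM U)(s)+\int_s^t\NN U+A\int_s^tU=\int_s^tF.
\end{equation}
If $\Psi=u_-$ with $u\in\sH^1_\nu$, then $U=u$ on $(-\infty,0)$ and $(\MM U)(0)=(\MM u)(0)$.
\end{theorem}

\begin{proof}
For $w\in\DD$ and $t\geq0$, accretivity of $A$ and (P2) give
\[
E_t(w)\leq E_0(w)+\norm{r_{\leq t}w}_\nu\norm{r_{\geq0}Pw}_\nu\leq E_0(w)+\tfrac12E_t(w)+\tfrac1{2c}\norm{r_{\geq0}Pw}_\nu^2,
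\]
that is,
\begin{equation}\label{eq:energy}
E_t(w)\leq2E_0(w)+c^{-1}\norm{r_{\geq0}Pw}_\nu^2.
\end{equation}
Let $u\in\DD$ and define $U$ by \eqref{eq:history}. This depends only on $u_-$ and $F$. By causality, $w_\eps\coloneqq u+R_\eps(U-u)\in\DD$ agrees with $u$ on $(-\infty,0]$. Theorem~\ref{thm:adjoint} and Corollary~\ref{cor:trace} yield $w_\eps\to U$, $r_{\geq0}Pw_\eps\to F$, and $\MM w_\eps\to\MM U$ locally uniformly. Apply \eqref{eq:energy} to $w_\eps$ and use (P2) and Theorem~\ref{thm:trace}. In the limit we get
\[
c\norm U_\nu^2\leq2E_0(u)+c^{-1}\norm F_\nu^2
\]
and \eqref{eq:histest}. Integrating $Pw_\eps$ over $(s,t)$ and using that $A$ is closed gives \eqref{eq:mild}. All assertions now extend by density. For the last one, note that $r_{\leq0}u$ and $(\MM u)(0)$ depend continuously on $u_-\in\EE$, by (P2) and Theorem~\ref{thm:trace}.
\end{proof}

\subsection{Final Values and the Green Formula}

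Fix $T>0$. For $\varphi\in\dom(A^*)$, define
\begin{equation}\label{eq:Vphi}
V_\varphi\coloneqq\1_{(-\infty,T]}\varphi-S_\nu\na(\NN\na+A^*)\1_{(-\infty,T]}\varphi\in\Lt_{-\nu}((-\infty,T],\HH).
\end{equation}
This is the solution of the homogeneous $\nu$-adjoint system with final value $\varphi$ at $T$. Formally, it satisfies
\[
-\MM\na\dtm(V_\varphi-\1_{(-\infty,T]}\varphi)+\NN\na V_\varphi+A^*V_\varphi=0.
\]

\begin{theorem}\label{thm:Green}
Let $\varphi\in\dom(A^*)$, $\Phi\in\Lt_{-\nu}([T,\infty),\HH)$ and $V\coloneqq V_\varphi+S_\nu\na\Phi$. There is a unique $\sigma_V\in\EE$ with
\begin{equation}\label{eq:sigma}
\ip{u_-}{\sigma_V}_\EE=[r_{\leq0}Pu,V]\qquad(u\in\DD).
\end{equation}
For all $U=U(\Psi,F)$ as in Theorem~\ref{thm:history},
\begin{equation}\label{eq:Green}
\ip{(\MM U)(T)}\varphi+[U,\Phi]=\ip\Psi{\sigma_V}_\EE+[F,V].
\end{equation}
Moreover, with $W\coloneqq V-\1_{(-\infty,T]}\varphi$, we have for all $u\in\sH^1_\nu$
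\begin{equation}\label{eq:state}
\begin{split}
\ip{u_-}{\sigma_V}_\EE={}&\ip{(\MM u)(0)}\varphi+\ip{u(0)}{(\MM\na W)(0)}\\
&-[\MM r_{\leq0}\dt u+\MM'r_{\leq0}u,r_{\geq0}W]-[\NN r_{\leq0}u,r_{\geq0}V].
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
Write $\eta\coloneqq\1_{(-\infty,T]}\varphi$. For $u\in\DD$,
\[
\ip{(\MM u)(T)}\varphi=[\dt\MM u,\eta]=[Pu,\eta]-[u,(\NN\na+A^*)\eta]=[Pu,V_\varphi].
\]
By Corollary~\ref{cor:trace} and the density of $\ran(P)$, this implies
\begin{equation}\label{eq:Green0}
\ip{(\MM S_\nu f)(T)}\varphi+[S_\nu f,\Phi]=[f,V]\qquad(f\in\Lt_\nu).
\end{equation}
Take $f=r_{\leq0}Pu+F$. For $F=0$, Theorem~\ref{thm:history} bounds the left-hand side by a multiple of $\norm{u_-}_\EE$, so $\sigma_V$ exists. For general $F$ we obtain \eqref{eq:Green} with $\Psi=u_-$, and then for all $\Psi$ by density.

It suffices to prove \eqref{eq:state} for $u\in\DD$, as both sides are continuous on $\sH^1_\nu$. Abbreviate $r\coloneqq r_{\leq0}$. Every causal $Z$ satisfies $rZ-Zr=-r_{\geq0}Zr$. For $w\in\DD_*$, integration by parts gives
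\[
[ru,\dtm\MM\na w]=\ip{u(0)}{(\MM\na w)(0)}-[\MM r\dt u,w].
\]
Together with (P1) and \eqref{eq:comm}, this yields
\[
[rPu,w]-[ru,Qw]=\ip{u(0)}{(\MM\na w)(0)}-[\MM r\dt u+(\MM'+\NN)ru,r_{\geq0}w].
\]
By Corollary~\ref{cor:trace}, the identity extends to $w\in\dom(\overline Q)$, and in particular to $w=W$. Since $\overline QW=\Phi-(\NN\na+A^*)\eta$ and $r\Phi=0$, we also have
\[
[rPu,\eta]+[ru,\overline QW]=\ip{(\MM u)(0)}\varphi-[\NN ru,r_{\geq0}\eta].
\]
The sum of the last two identities is \eqref{eq:state}.
\end{proof}

We call $\sigma_V$ the \emph{state of $V$ at time $0$}. By \eqref{eq:state}, it is computed from $\varphi$ and $V|_{[0,\infty)}$ by a formula in which $A$ does not occur.

\begin{example}\label{ex:state}
For the laws without memory of Example~\ref{ex:laws}(b), the function $M_0V$ is continuous on $(-\infty,T)$ by Corollary~\ref{cor:trace}, and \eqref{eq:state} reduces to
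\begin{equation}\label{eq:localstate}
\ip{u_-}{\sigma_V}_\EE=\ip{u(0)}{(M_0V)(0)}.
\end{equation}
For a delay equation, take $\MM=1$ and $\NN u=Nu(\cdot-1)$, where $N\in\Lb(\HH)$ and $\norm N<\nu\e^\nu$. Then $E_0(u)$ is equivalent to $\norm{u(0)}^2+\norm{r_{\leq0}u}_\nu^2$. Hence $\norm{\sigma_V}_\EE^2$ is equivalent to $\norm{V(0)}^2+\int_0^1\norm{N^*V(t)}^2\dd t$.
\end{example}

\section{Control Theory for Evolutionary Equations}\label{sec:control}

\subsection{Duality Statements}

Let $\HH_0$ be a Hilbert space and $\mathcal G\coloneqq\Lt_\nu([0,\infty),\HH_0)$. Let $\BB\colon\mathcal G\to\Lt_\nu([0,\infty),\HH)$ be bounded and linear. This allows for moving control regions and for controls that are switched off at time $T$. For $V\in\Lt_{-\nu}$, define $\BB\na V\in\Lt_{-\nu}([0,\infty),\HH_0)$ by $[\BB G,V]=[G,\BB\na V]$ for all $G\in\mathcal G$. If $\BB$ is the multiplication by $B\in\Lb(\HH_0,\HH)$, then $\BB\na V=r_{\geq0}B^*V$.

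A \emph{data space} is a Hilbert space $\XX$ together with an operator $J\in\Lb(\XX,\EE)$. For $x\in\XX$ and $G\in\mathcal G$, we consider
\begin{equation}\label{eq:system}
(\dt\MM+\NN+A)U=\BB G\quad\text{on }(0,\infty),\qquad U\text{ has the history }Jx.
\end{equation}
Its solution is $U=U(Jx,\BB G)$.

\begin{definition}
The system \eqref{eq:system} is \emph{pointwise null-controllable} from $\XX$ in time $T$ if for each $x\in\XX$ some $G\in\mathcal G$ achieves $(\MM U)(T)=0$. It is \emph{controllable to rest} from $\XX$ in time $T$ if for each $x\in\XX$ some $G\in\mathcal G$ achieves $r_{\geq T}U=0$.
\end{definition}

The first notion depends on how $L$ is split into $\dt\MM$ and $\NN$. The second does not.

\begin{theorem}\label{thm:main}
Let $(\MM,\NN)$ be strictly passive, $A$ m-accretive, $\BB$ bounded, $(\XX,J)$ a data space and $T>0$. Consider the observability inequality
\begin{equation}\label{eq:obs}
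\norm{J^*\sigma_V}_\XX\leq K\norm{\BB\na V}_{-\nu}.
\end{equation}
\begin{enumerate}[label=\normalfont(\alph*)]
\item The system \eqref{eq:system} is pointwise null-controllable from $\XX$ in time $T$ if and only if, for some $K\geq0$, \eqref{eq:obs} holds for all $V=V_\varphi$ with $\varphi\in\dom(A^*)$.
\item It is controllable to rest from $\XX$ in time $T$ if and only if, for some $K\geq0$, \eqref{eq:obs} holds for all $V=S_\nu\na\Phi$ with $\Phi\in\Lt_{-\nu}([T,\infty),\HH)$.
\end{enumerate}
In either case the controls can be chosen as $G=\Gamma x$ with $\Gamma\in\Lb(\XX,\mathcal G)$, and the least norm of such a $\Gamma$ is the least possible $K$.
\end{theorem}

\begin{proof}
(a) Set $Z_0x\coloneqq(\MM U(Jx,0))(T)$ and $Z_1G\coloneqq(\MM U(0,\BB G))(T)$. By \eqref{eq:histest}, these are bounded operators into $\HH$. Pointwise null-controllability means $\ran(Z_0)\subseteq\ran(Z_1)$. For $\varphi\in\dom(A^*)$ and $V=V_\varphi$, the Green formula gives
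\[
\ip{Z_0x}\varphi=\ip x{J^*\sigma_V}_\XX,\qquad\ip{Z_1G}\varphi=[G,\BB\na V].
\]
Thus $Z_0^*\varphi=J^*\sigma_V$ and $\norm{Z_1^*\varphi}=\norm{\BB\na V}_{-\nu}$. As $\dom(A^*)$ is dense, Lemma~\ref{lem:Douglas} applies.

(b) Set $Z_0x\coloneqq r_{\geq T}U(Jx,0)$ and $Z_1G\coloneqq r_{\geq T}U(0,\BB G)$, with values in $\Lt_\nu([T,\infty),\HH)$. The elements of this space are the functions $y=\e^{2\nu\cdot}\Phi$ with $\Phi$ as in the statement. The Green formula with $\varphi=0$ gives $Z_0^*y=J^*\sigma_V$ and $\norm{Z_1^*y}=\norm{\BB\na V}_{-\nu}$, and Lemma~\ref{lem:Douglas} applies again.
\end{proof}

\begin{example}\label{ex:data}
We describe three data spaces.
\begin{itemize}
\item \emph{All histories.} For $\XX=\EE$ and $J=1$, the left-hand side of \eqref{eq:obs} is $\norm{\sigma_V}_\EE$.

\item \emph{Past sources.} Let $\XX=\Lt_\nu((-\infty,0],\HH)$. By \eqref{eq:apriori}, the densely defined map $r_{\leq0}Pu\mapsto u_-$, $u\in\DD$, extends to $J\in\Lb(\XX,\EE)$. From \eqref{eq:history} and \eqref{eq:sigma} we get $U(JF,\BB G)=S_\nu(F+\BB G)$ and $\ip{JF}{\sigma_V}_\EE=[F,V]$. So, for every strictly passive pair, \eqref{eq:obs} becomes
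\[
\norm{r_{\leq0}V}_{-\nu}\leq K\norm{\BB\na V}_{-\nu}.
\]

\item \emph{Initial values.} Let $\XX$ be continuously embedded in $\HH$. Set $JU_0\coloneqq u_-$, where $u(t)\coloneqq\min\{\e^{2\nu t},1\}U_0$.
\end{itemize}
\end{example}

\subsection{Pointwise Statements without Memory}

In the rest of the paper, $\BB$ is the multiplication by some $B\in\Lb(\HH_0,\HH)$. For $h\in\HH$, let $\norm h_{\sH^{-1}(A)}\coloneqq\sup\{|\ip xh|\mid\norm x_{\dom(A)}\leq1\}$. With constant coefficients and $A^*=-A$, statement (i) below is \cite[Definition~4.8]{BS}. The theorem therefore solves \cite[Open Problem~4.10]{BS}.

\begin{theorem}\label{thm:open}
Let $(\MM,\NN)=(M_0,M_1)$ be as in Example~\ref{ex:laws}{\normalfont(b)} and $T>0$. Then these statements are equivalent:
\begin{enumerate}[label=\normalfont(\roman*)]
\item For each $U_0\in\dom(A)$ there is $G\in\mathcal G$ such that
\[
U=\1_{[0,\infty)}U_0+S_\nu\bigl(BG-\1_{[0,\infty)}(\dot M_0+M_1+A)U_0\bigr)
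\]
satisfies $(M_0U)(T)=0$.
\item There is $K\geq0$ such that for all $\varphi\in\dom(A^*)$ the function
\[
V=\1_{(-\infty,T]}\varphi-S_\nu\na\1_{(-\infty,T]}(M_1^*+A^*)\varphi
\]
satisfies $\norm{(M_0V)(0)}_{\sH^{-1}(A)}\leq K\norm{B^*V}_{\Lt((0,T),\HH_0)}$.
\end{enumerate}
The same inequality with $\norm{(M_0V)(0)}_\HH$ on the left characterizes pointwise null-controllability from initial values in $\HH$.
\end{theorem}

\begin{proof}
Use the last data space of Example~\ref{ex:data} with $\XX=\dom(A)$. The function $u$ defined there lies in $\DD$, and $r_{\geq0}Pu=\1_{[0,\infty)}(\dot M_0+M_1+A)U_0$. By \eqref{eq:history}, the function $U$ in (i) equals $U(JU_0,BG)$ on $(0,\infty)$. By \eqref{eq:localstate}, $\norm{J^*\sigma_V}_\XX=\norm{(M_0V)(0)}_{\sH^{-1}(A)}$. Since $V$ vanishes after $T$, the claim follows from Theorem~\ref{thm:main}(a). For the last assertion take $\XX=\HH$.
\end{proof}

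\begin{example}
The weak norm in (ii) cannot be replaced by the norm of $\HH$. Let $M_0=1$, $M_1=0$, let $A$ be unbounded and skew-selfadjoint, and let $B=(1+A)^{-1}$. Then $V(t)=\e^{(T-t)A}\varphi$ and $\norm{B^*V(t)}=\norm{V(0)}_{\sH^{-1}(A)}$ for $t<T$. So (ii) holds for every $T$, while the stronger inequality holds for no $T$.
\end{example}

Apart from this effect, the notions lead to the same minimal time for autonomous laws without memory. We do not assume that $M_0$ has closed range.

\begin{theorem}\label{thm:compare}
Let $M_0,M_1$ be as in Example~\ref{ex:laws}{\normalfont(b)} and constant in time.
\begin{enumerate}[label=\normalfont(\alph*)]
\item For every data space, pointwise null-controllability in time $T$ is equivalent to controllability to rest in time $T$.
\item If these properties hold in time $T$ for initial values in $\HH$, or for past sources, then they hold for all of $\EE$ in every time $T+\delta$, $\delta>0$.
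\end{enumerate}
\end{theorem}

\begin{proof}
(a) If $r_{\geq T}U=0$, then $(M_0U)(T)=0$ by continuity. Conversely, let $(M_0U)(T)=0$. By Corollary~\ref{cor:trace}, this remains true when $G$ is replaced by $r_{\leq T}G$. Then \eqref{eq:mild} with $s=T$ shows that $w\coloneqq\dt^{-1}r_{\geq T}U$ lies in $\DD$ and satisfies $Pw=0$. Hence $r_{\geq T}U=0$.

(b) Let $\Gamma$ be as in Theorem~\ref{thm:main}(a). By the proof of (a), $r_{\leq T}\Gamma$ provides null controls for all final times $T'\geq T$. So \eqref{eq:obs} holds for all of them with one constant $K$. Let $V=V_\varphi$ belong to the final time $T+\delta$. For $s\in[0,\delta]$, the translate $V(\cdot+s)$ belongs to the final time $T+\delta-s$. In the case of initial values, we obtain $\norm{(M_0V)(s)}\leq K\norm{r_{\geq0}B^*V}_{-\nu}$ for all these $s$. In the case of past sources, $s=\delta$ gives $\norm{r_{\leq\delta}V}_{-\nu}\leq K\norm{r_{\geq\delta}B^*V}_{-\nu}$. In both cases there is $K'$, independent of $\varphi$, with
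\[
\norm{M_0V}_{\Lt((0,\delta),\HH)}\leq K'\norm{r_{\geq0}B^*V}_{-\nu}.
\]
Take a smooth real $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[\delta,\infty)$. The identity $P(\chi u)=\chi Pu+\dot\chi M_0u$ extends from $\DD$ to $\dom(\overline P)$. Therefore $U=U(\Psi,0)$ satisfies $\chi U=S_\nu(\dot\chi M_0U)$, first for $\Psi=u_-$ with $u\in\DD$, and then for all $\Psi\in\EE$. By \eqref{eq:Green} and \eqref{eq:Green0},
\[
\ip\Psi{\sigma_V}_\EE=\ip{(M_0U)(T+\delta)}\varphi=[\dot\chi U,M_0V].
\]
Thus $\norm{\sigma_V}_\EE$ is bounded by a multiple of $\norm{M_0V}_{\Lt((0,\delta),\HH)}$, and Theorem~\ref{thm:main}(a) applies.
\end{proof}

\subsection{Null-Controllability for Arbitrary Right-Hand Sides}

In \cite[Definition~4.3]{BS}, sources and controls may act on the whole time axis. The four equivalent conditions of \cite[Theorem~4.5]{BS} then amount to a condition on $B$ alone.

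\begin{theorem}\label{thm:onto}
Let $M$ be as in Example~\ref{ex:laws}{\normalfont(a)} and $T>0$. Then these statements are equivalent:
\begin{enumerate}[label=\normalfont(\roman*)]
\item For each $F\in\Lt_\nu(\R,\HH)$ there is $G\in\Lt_\nu(\R,\HH_0)$ with $r_{\geq T}S_\nu(F+BG)=0$.
\item $\ran(B)=\HH$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $B$ is onto, it has a bounded right inverse, and we can choose $G$ with $BG=-F$. Conversely, (i) and Lemma~\ref{lem:Douglas} give $K\geq0$ with
\[
\norm{S_\nu\na\Phi}_{-\nu}\leq K\norm{B^*S_\nu\na\Phi}_{-\nu}\qquad(\Phi\in\Lt_{-\nu}([T,\infty),\HH)).
\]
A translation in time commutes with $S_\nu\na$ and $B^*$, and it multiplies both norms by the same factor. So the estimate holds whenever the support of $\Phi$ is bounded below, and by density for all $\Phi\in\Lt_{-\nu}$. The range of $S_\nu\na$ contains $\DD_*$ and is therefore dense. Hence $\norm V_{-\nu}\leq K\norm{B^*V}_{-\nu}$ for all $V\in\Lt_{-\nu}$. Taking $V=\1_{[0,1]}h$ shows that $B^*$ is bounded below, so $B$ is onto.
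\end{proof}

\begin{example}
The heat and wave equations in \cite[Example~4.6]{BS} never satisfy (i), because the control enters only the first component. Maxwell's equations as considered there satisfy (i) if and only if the complement of the control region is a null set.
\end{example}

\subsection{Control to Rest in the Presence of Memory}

Let $\Omega\subseteq\R^d$ be open and $\HH\coloneqq\Lt(\Omega)^k\times\Lt(\Omega)^l$. Given $C_1,\dots,C_d\in\C^{l\times k}$, not all zero, define the distributional operators
\[
C\coloneqq\sum_jC_j\partial_j,\qquad C^\diamond\coloneqq-\sum_jC_j^*\partial_j,\qquad\mathsf A(u,q)\coloneqq(-C^\diamond q,Cu).
\]
Let $A$ be any skew-selfadjoint restriction of $\mathsf A$ in $\HH$. The choices $C=\operatorname{grad}$, $C=-\operatorname{grad}$ and $C=\operatorname{curl}$ give the spatial operators of the heat, wave and Maxwell equations in \cite{BS}. Test functions belong to $\dom(A^*)=\dom(A)$. By mollification, so does every $w\in\HH$ with compact support in $\Omega$ and $\mathsf Aw\in\HH$.

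Let $M$ be as in Example~\ref{ex:laws}(a). We assume that there is a non-empty open set $O\subseteq\Omega$ with
\begin{equation}\label{eq:local}
\1_OB=0,\qquad\1_OzM(z)=zM(z)\1_O=\1_O\diag(n_1(z)a_1,n_2(z)a_2)\quad(\Real z>\nu).
\end{equation}
Here $n_1,n_2$ are scalar functions, and $a_1,a_2$ are bounded, measurable, Hermitian and uniformly positive definite matrix fields on $O$. It follows that each $n_j$ is holomorphic with $\Real n_j>0$. Outside $O$, the law and the control operator are arbitrary.

We write $\widehat f(z)\coloneqq\int_\R\e^{-zt}f(t)\dd t$. If the support of $f\in\Lt_\nu$ is bounded below, then
\begin{equation}\label{eq:Laplace}
\widehat{S_\nu f}(z)=(zM(z)+A)^{-1}\widehat f(z)\qquad(\Real z>\nu);
\end{equation}
see \cite[Chapter~6]{STW}. Playing the Paley--Wiener theorem against the symbol of the memory is a classical strategy, cf.~\cite{IP,RS}. We combine it with a local decay estimate of Combes--Thomas type \cite{CT}, which avoids any spectral information on $A$.

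\begin{lemma}\label{lem:UC}
Let $O'\subseteq O$ be open. Let $(u,q)\colon\C\to\HH$ be entire of exponential type with
\begin{equation}\label{eq:homog}
n_1(z)a_1u(z)=C^\diamond q(z),\qquad n_2(z)a_2q(z)=-Cu(z)\qquad\text{on }O'
\end{equation}
for $\Real z>\nu$. If $(u,q)$ does not vanish identically on $O'$, then $p\coloneqq n_1n_2$ is a polynomial of degree at most two.
\end{lemma}

\begin{proof}
\emph{Step 1: Meromorphic continuation.} By \eqref{eq:homog}, neither $u$ nor $q$ vanishes identically on $O'$. Choose test functions $\theta_1,\theta_2$ in $O'$ such that $g_1\coloneqq\ip{\theta_1}{a_1u}$ and $g_2\coloneqq\ip{\theta_2}{a_2q}$ are not identically zero. We may assume that $\theta_1$ is supported in a ball $D_\rho$ of radius $\rho$, and that the closure of the concentric ball $D_{2\rho}$ lies in $O'$. Put $f_1\coloneqq\ip{C\theta_1}q$ and $f_2\coloneqq-\ip{C^\diamond\theta_2}u$. Then $n_jg_j=f_j$ for $\Real z>\nu$. All four functions are entire, of exponential type and not identically zero. Hence $n_j=f_j/g_j$ extends meromorphically to $\C$. By the identity theorem, \eqref{eq:homog} holds for all $z$ outside the discrete zero set $N_0$ of $f_1f_2g_1g_2$.

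\emph{Step 2: Interior decay.} Fix $z\notin N_0$. Choose $\zeta$ with $\zeta^2=p(z)$ and $s(z)\coloneqq\Real\zeta\geq0$. The function $w\coloneqq(u(z),\zeta^{-1}n_2(z)q(z))$ satisfies
\[
\zeta\diag(a_1,a_2)w+\mathsf Aw=0\qquad\text{on }O'.
\]
Let $\chi$ be real, Lipschitz continuous and compactly supported in $O'$. Then $\chi w\in\dom(A)$, so $\Real\ip{\chi w}{\mathsf A(\chi w)}=0$. The product rule gives
\[
s(z)\norm{\chi w}\leq\beta\,\norm{\,|\nabla\chi|\,w}
\]
with $\beta>0$ independent of $z$ and $\chi$. Let $\delta\coloneqq\rho/(\e\beta)$ and $m\coloneqq\lfloor\delta s(z)\rfloor$. If $m\geq1$, divide $D_{2\rho}\setminus D_\rho$ into $m$ shells of equal width, and use cut-off functions of slope $m/\rho$. Across each shell we gain a factor $\beta m/(\rho s(z))\leq\e^{-1}$. Thus
\[
\norm w_{\Lt(D_\rho)}\leq\e^{1-\delta s(z)}\norm w_{\Lt(D_{2\rho})},
\]
which is trivially true for $m=0$ as well. Now $|\zeta^{-1}n_2|^2=|f_2g_1|/|f_1g_2|$. So the entire function $g\coloneqq f_1g_1g_2$ satisfies
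\[
|g|\leq\norm{a_1\theta_1}\,\e^{1-\delta s}\bigl(|f_1g_2|\,\norm u+|f_1f_2g_1g_2|^{1/2}\norm q\bigr)\qquad\text{on }\C\setminus N_0.
\]
The bracket grows at most exponentially. Hence there is $b>0$ with
\begin{equation}\label{eq:growth}
\delta s(z)\leq b(1+|z|)-\log|g(z)|\qquad(z\notin N_0).
\end{equation}

\emph{Step 3: Function theory.} Suppose that $p$ has a pole of order $j\geq1$ at $z_0$. Along a suitable ray, $p(z)$ is asymptotic to a positive multiple of $|z-z_0|^{-j}$. There $s(z)$ grows like $|z-z_0|^{-j/2}$, while the right-hand side of \eqref{eq:growth} grows at most logarithmically. This is impossible, so $p$ is entire.

The function $s=|\Real\sqrt p|$ is now continuous and non-negative on $\C$, and it is harmonic where it is positive. It is therefore subharmonic. The mean of $\log|g|$ over the circle $|z|=R$ is finite and non-decreasing in $R>0$. By \eqref{eq:growth}, the mean of $s$ over this circle is thus at most a constant times $R$, for $R\geq1$. Poisson's inequality bounds $s(z)$ by three times its mean over the circle of radius $2|z|$. Consequently, $\Real p(z)\leq s(z)^2\leq b'(1+|z|^2)$ for some $b'>0$. The Borel--Carath\'eodory inequality and Liouville's theorem complete the proof.
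\end{proof}

\begin{theorem}\label{thm:rigid}
In the setting of this subsection, assume \eqref{eq:local} and that $n_1n_2$ is not a polynomial of degree at most two. Let $\Sigma\subseteq O$ be a closed ball of positive radius.
\begin{enumerate}[label=\normalfont(\alph*)]
\item Let $F\in\Lt_\nu$ be supported in $[-\tau,0]\times\Sigma$ for some $\tau>0$. If $r_{\geq T}S_\nu(F+BG)=0$ for some $T>0$ and $G\in\mathcal G$, then the uncontrolled solution $S_\nu F$ is already supported in $[-\tau,T]\times\Sigma$.
\item There is $\phi\in\Lt(\Sigma)^k$ such that no control brings the response to $F=\1_{[-1,0]}(\phi,0)$ to rest in finite time.
\end{enumerate}
In particular, the system is not controllable to rest from past sources, or from $\EE$, in any time, even though the controls may act on all of $[0,\infty)$.
\end{theorem}

\begin{proof}
(a) The function $U\coloneqq S_\nu(F+BG)$ vanishes outside $[-\tau,T]$, so $\widehat U$ is entire of exponential type. By \eqref{eq:local} and \eqref{eq:Laplace}, it satisfies \eqref{eq:homog} on $O\setminus\Sigma$. By Lemma~\ref{lem:UC}, it vanishes there. Take $\chi\in\mathrm C_{\mathrm c}^\infty(O)$ with $\chi=1$ near $\Sigma$. For $\Real z>\nu$, we get $\1_\Sigma\widehat U(z)=\chi\widehat U(z)\in\dom(A)$ and $(zM(z)+A)\chi\widehat U(z)=\widehat F(z)$. Hence $S_\nu F=\1_\Sigma U$.

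(b) Suppose the contrary and fix a real $z>\nu$. By (a) and \eqref{eq:Laplace}, the function $(u,q)\coloneqq(zM(z)+A)^{-1}(\phi,0)$ is supported in $\Sigma$ for every $\phi\in\Lt(\Sigma)^k$. Extend $a_1,a_2$ from $O$ to $\R^d$ by identity matrices, and equip $\Lt(\R^d)^k$ with the inner product $\ip\cdot{a_1\cdot}$. Let $\Lambda\geq0$ be the selfadjoint operator in this space associated with the form $\ip{C\cdot}{a_2^{-1}C\cdot}$ on
\[
\mathcal V\coloneqq\{v\in\Lt(\R^d)^k\mid Cv\in\Lt(\R^d)^l\}.
\]
Extend $u$ and $q$ by zero and eliminate $q$. Since test functions are dense in $\mathcal V$, we obtain
\[
(n_1(z)n_2(z)+\Lambda)u=n_2(z)a_1^{-1}\phi.
\]
Moreover, $n_1(z)n_2(z)\notin(-\infty,0]$, because both factors have positive real part.

Consider the set of $\lambda\in\C\setminus(-\infty,0]$ for which $(\lambda+\Lambda)^{-1}$ leaves $\Lt(\Sigma)^k$ invariant. We have shown that it is non-empty. It is relatively closed, and it is open by the Neumann series. So it contains $1$. By selfadjointness, the orthogonal projection $\1_\Sigma$ commutes with $(1+\Lambda)^{-1}$, and hence with $(1+\Lambda)^{-1/2}$. The range of the latter operator is $\mathcal V$, so $\1_\Sigma\mathcal V\subseteq\mathcal V$.

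Choose $\xi\in\C^k$ with $C_j\xi\neq0$ for some $j$, and $\chi$ as in (a). Then $\chi\xi\in\mathcal V$. However, $C(\1_\Sigma\chi\xi)=\sum_j(\partial_j\1_\Sigma)C_j\xi$ is a non-zero measure concentrated on $\partial\Sigma$. This is a contradiction.
\end{proof}

\begin{example}
Theorem~\ref{thm:rigid} applies to the following models, for $\nu$ large enough, as soon as the control misses an open set.
\begin{itemize}
\item \emph{Heat equation.} Time-fractional diffusion has $n_1=z^\alpha$ with $0<\alpha<1$, and $n_2=1$. A delayed reaction term gives $n_1=z+\kappa\e^{-z}$ with $\kappa\neq0$, and $n_2=1$. The Gurtin--Pipkin model with kernel $\mathsf k$ has $n_1=z$ and $n_2=1/\widehat{\mathsf k}$. Among the kernels admitted by Example~\ref{ex:laws}(a), all are covered except those with $\widehat{\mathsf k}(z)=z/(b_2z^2+b_1z+b_0)$.
\item \emph{Wave equation.} Kelvin--Voigt damping gives $n_1=z$ and $n_2=z/(1+\kappa z)$ with $\kappa>0$.
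\item \emph{Maxwell's equations.} A Debye medium has $n_1=z+\kappa z/(1+z)$ with $\kappa>0$, and $n_2=z$.
\end{itemize}
The bound on the degree cannot be lowered. For the classical heat equation ($n_1n_2=z$) and wave equation ($n_1n_2=z^2$) on a smooth bounded domain with Dirichlet conditions, the responses in (b) can be brought to rest from suitable proper subregions \cite{LR,BLR}.
\end{example}

The proof of Lemma~\ref{lem:UC} uses that the symbols are scalar and independent of the position in $O$. For other laws, Theorem~\ref{thm:main}(b) still applies, but we have no explicit criterion.

\begin{openproblem}
Determine which matrix-valued or position-dependent memory terms on an uncontrolled open set are compatible with controllability to rest.
\end{openproblem}

\end{document}
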